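# Neuronal Capacity by Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a threshold neuron measures, in bits, how many Boolean functions it can compute. Baldi and Vershynin proved that a polynomial threshold gate with $N$ inputs and fixed degree $d$ has capacity $(1+o(1))N^{d+1}/d!$, extending Zuev's theorem for $d=1$. We give a short, self-contained proof of both results. It uses linear algebra and Sperner's theorem, and needs no hyperplane arrangements and no rank estimates for random matrices or tensors. The proof works unchanged for $d=o(\log N)$, and changing one step gives the leading term of the capacity for every $d=o(N)$.

## 1 Introduction

A learning machine with adjustable weights determines a class $A$ of functions, and training selects one member of this class. When $A$ is finite, Baldi and Vershynin [4] measure the information in this selection by the capacity

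$$C(A)=\log_2|A|. \tag{1}$$

Their main theorem evaluates the capacity of a single neuron whose activation is a polynomial of degree $d$ in $N$ binary inputs. The answer is about $N$ bits per weight.

Our goal is a simple proof of this theorem. The difficulty lies in the lower bound, which we obtain by using the neuron as a memory. We give it a list of points of a hypercube, with roughly as many points as it has weights. Each point receives a short random label, the labels are interpolated by polynomials, and the neuron checks whether an input carries its interpolated label. The neuron then determines a set of only $2^{o(N)}$ points that contains the list. Thus it retains $N-o(N)$ bits about each point.

Everything used in the argument is proved below. Citations serve only for credit and comparison.

## 2 Threshold Functions, Notations, and Elementary Facts

Let $H^n=\{-1,1\}^n$, and write $x^I=\prod_{i\in I}x_i$ for $I\subseteq\{1,\ldots,n\}$. These $2^n$ monomials are orthogonal on $H^n$, so each real function on $H^n$ is a multilinear polynomial in exactly one way. All our polynomials on hypercubes are multilinear.

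A polynomial threshold function of degree $d$ on $H^N$ is a function $f=\operatorname{sign}(p)$, where $p$ has degree at most $d$ and has no zero on $H^N$. As in [4], $T_d[N,1]$ is the number of these functions, and $C_d[N,1]=\log_2T_d[N,1]$. We always assume $1\le d\le N$. The number of weights is

$$D=\binom{N}{\le d}=\sum_{i=0}^d\binom Ni .$$

Since $(N-d)^d/d!\le D\le\binom{N+d}{d}\le (N+d)^d/d!$, we have

$$D=\frac{N^d}{d!}(1+o(1))\qquad\text{when } d=o(\sqrt N). \tag{2}$$

We need three classical facts. The first is the real analogue of the minimum distance bound for Reed–Muller codes [14]. The second is an observation of Odlyzko [16]. The third is Erdős's form of the Littlewood–Offord lemma [8], for which we include Lubell's proof of Sperner's theorem [12].

**Proposition 1:**

(a) *A nonzero polynomial of degree at most $e$ is nonzero at $2^{n-e}$ or more points of $H^n$.*

(b) *A linear subspace of $\mathbb R^n$ of dimension at most $k$ contains at most $2^k$ points of $H^n$.*

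(c) *If at least $k\ge1$ of the real numbers $a_i$ are nonzero, and the $\varepsilon_i$ are independent uniform signs, then $\mathbb P(\sum_i a_i\varepsilon_i=u)\le1/\sqrt k$ for every real $u$.*

**Proof:** (a) Take a monomial $x^I$ of largest degree with a nonzero coefficient. Each of the $2^{n-|I|}$ assignments to the variables outside $I$ leaves this coefficient unchanged. Each therefore extends to a point where the polynomial is nonzero.

(b) A subspace of dimension $r$ projects injectively onto some $r$ coordinates.

(c) By conditioning on the other signs and using symmetry, we may assume that there are exactly $k$ coefficients, all positive. Start with all signs equal to $-1$, and switch them to $+1$ one at a time in a uniformly random order. The sum strictly increases, so we visit at most one solution of $\sum_i a_i\varepsilon_i=u$. A given sign vector with $j$ positive entries is visited with probability $1/\binom kj$. Hence there are at most $\binom{k}{\lfloor k/2\rfloor}$ solutions. Finally, with $r=\lceil k/2\rceil$,

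$$2^{-k}\binom{k}{\lfloor k/2\rfloor}=\prod_{j=1}^r\frac{2j-1}{2j}\le\prod_{j=1}^r\sqrt{\frac{2j-1}{2j+1}}\le\frac1{\sqrt k}.\qquad\square$$

## 3 The Capacity of a Threshold Neuron

We first recall how the theorem has been proved so far, starting with degree one.

### 3.1 Linear Threshold Functions

The bound $C_1[N,1]\le N^2$ for $N>1$ comes from counting the regions of a hyperplane arrangement [7]. Zuev [20] showed that it is asymptotically sharp. He bounded the number of regions below by the number of subspaces spanned by vertices of the hypercube. He then applied Odlyzko's theorem [16]: the span of $N-\lceil 10N/\ln N\rceil$ random vertices usually contains no other vertices except their negatives. Much finer estimates were obtained by Kahn, Komlós and Szemerédi [11] and recently by Xie [19], using deeper results on random matrices.

### 3.2 Polynomial Threshold Functions

For general $d$, the upper bound goes back to Baldi [3]. Saks [17] proved $C_d[N,1]\ge\binom{N}{d+1}$, which for fixed $d$ is smaller by a factor of about $d+1$. Baldi and Vershynin removed this factor.

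**Theorem 3.1 (Baldi–Vershynin)** *Let $d\ge1$ be fixed or, more generally, let $d=o(\log N)$. Then, as $N\to\infty$,*

$$C_d[N,1]=ND\,(1+o(1))=\frac{N^{d+1}}{d!}(1+o(1)). \tag{3}$$

The theorem is stated in [4] for fixed $d$, with an extension to $d=o(\sqrt{\log N/\log\log N})$. The range $d=o(\log N)$ comes from the simplified proof in [5], which is the closest earlier work. That proof has three parts:

- Zuev's reduction to counting spans;
- a theorem of Abbe, Shpilka and Wigderson [1] on Reed–Muller codes, which gives linear independence of random tensors;
- a version of Odlyzko's theorem for these tensors.

Luh [13] has since sharpened the independence result for fixed $d$. Anthony [2] has found the leading term of the capacity for all degrees, with strong error bounds. For small $d\ge2$ he uses the estimates of Sberlo and Shpilka [18] on the weight distribution of Reed–Muller codes, and for $d=1$ he uses [11].

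We keep two ideas from this line of work. From Zuev we take the plan of counting threshold functions through lists of vertices. From Odlyzko, as in [5], we take the division of the coordinates into two groups. The larger group determines the coefficients of a linear combination, and the remaining $O(N/\log N)$ coordinates test it through the Littlewood–Offord lemma.

The simplification comes from two changes.

1. We do not show that a random list is independent with high probability. Probability $2^{-dm}$ is enough for a list of length $m$, and this follows at once from Proposition 1(a). We then fix the list and randomize only the labels.
2. We do not exclude unwanted vertices, since allowing $2^{o(N)}$ of them costs nothing at leading order. Combinations with few terms then need no probability estimate: Proposition 1(b) counts all the vertices they can produce.

Spans with extra vertices are also retained, in a different way, in Irmatov's weighted count for $d=1$ [10].

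## 4 Bounds on the Capacity

### 4.1 The Upper Bound

We use Chow's argument [6]; see also [15, Appendix A]. To a threshold function $f=\operatorname{sign}(p)$ of degree $d$, associate the $D$ numbers $\sum_{x\in H^N}f(x)x^I$ with $|I|\le d$. If a Boolean function $g$ gives the same numbers, then

$$\sum_{x\in H^N}(f(x)-g(x))\,p(x)=0 .$$

Each term is positive if $f(x)\ne g(x)$ and zero otherwise, so $g=f$. Each of the $D$ numbers is a sum of $2^N$ signs and takes at most $2^N+1$ values. Therefore

$$C_d[N,1]\le (N+1)D. \tag{4}$$

### 4.2 Sets Stored by a Neuron

Write $N=n+t+1$, where $n\ge d$ and $t\ge1$. We split an input into a point $x\in H^n$, a label $y\in H^t$, and one more bit $z$.

Call a set $Z\subseteq H^n$ *storable* if there are finitely many polynomials $g_1,\ldots,g_R$ of degree at most $d$ in $(x,y)$ such that

$$Z=\{x\in H^n:\ g_1(x,y)=\cdots=g_R(x,y)=0\text{ for some }y\in H^t\}.$$

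**Lemma 4.1** *There are at most $T_d[N,1]$ storable sets.*

**Proof:** We merge the equations using widely separated weights, a standard device for exact threshold functions (e.g. [9]). Let

$$f(x,y,z)=\operatorname{sign}\Big(z+\sum_{r=1}^R\lambda^r g_r(x,y)\Big).$$

At a common zero of the $g_r$, the sum over $r$ vanishes. At each of the finitely many other pairs $(x,y)$, it is a nonconstant polynomial in $\lambda$. Choose $\lambda$ so large that its absolute value exceeds $1$ at all these other pairs. Then $f$ is a threshold function of degree $d$, and it determines $Z$:

$$Z=\{x:\ f(x,y,1)\ne f(x,y,-1)\text{ for some }y\}.\qquad\square$$

Put $m=\binom{n}{\le d}$, and let $\phi(x)=(x^I)_{|I|\le d}\in\mathbb R^m$. Call an ordered list $(b_1,\ldots,b_m)$ of points of $H^n$ a *basis* if $\phi(b_1),\ldots,\phi(b_m)$ are linearly independent.

**Lemma 4.2** *If every basis is contained in a storable set of size at most $K$, then*

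$$C_d[N,1]\ge m\,(n-d-\log_2K). \tag{5}$$

**Proof:** Build a basis one point at a time. While fewer than $m$ points have been chosen, some nonzero $w\in\mathbb R^m$ is orthogonal to their images under $\phi$. By Proposition 1(a), at least $2^{n-d}$ points $x$ satisfy $\langle w,\phi(x)\rangle\ne0$, and any of them can be chosen next. So there are at least $2^{(n-d)m}$ bases.

A set of size at most $K$ contains at most $K^m$ bases. Lemma 4.1 now gives $2^{(n-d)m}\le T_d[N,1]\,K^m$. $\square$

### 4.3 Storage by Interpolation

**Lemma 4.3** *For every integer $k\ge1$, every basis is contained in a storable set of size at most*

$$(2m)^k+2^n\big(2/\sqrt k\big)^t. \tag{6}$$

**Proof:** Fix a basis, and expand

$$\phi(x)=\sum_{i=1}^mL_i(x)\,\phi(b_i). \tag{7}$$

Each coefficient $L_i(x)$ is a linear function of $\phi(x)$, hence a polynomial of degree at most $d$. These are the Lagrange polynomials of the basis: $L_i(b_i)=1$, and $L_i(b_j)=0$ for $j\ne i$.

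Choose labels $c_1,\ldots,c_m\in H^t$ independently and uniformly, and set

$$Z=\Big\{x\in H^n:\ \sum_{i=1}^mL_i(x)\,c_i\in H^t\Big\}.$$

This set contains every $b_i$. It is storable, by the $t$ coordinates of the equation $y=\sum_iL_i(x)c_i$. To bound its expected size, we divide the points $x\in H^n$ into two kinds.

*Points where at most $k$ of the $L_i(x)$ are nonzero.* The degree-one coordinates of (7) read $x=\sum_iL_i(x)b_i$. Thus $x$ lies in the span of $b_{i_1},\ldots,b_{i_k}$ for one of the $m^k$ choices of indices, with repetitions allowed. By Proposition 1(b), there are at most $(2m)^k$ such points.

*All other points.* For a fixed $x$ of this kind, the $t$ coordinates of $\sum_iL_i(x)c_i$ are independent. By Proposition 1(c), each lies in $\{-1,1\}$ with probability at most $2/\sqrt k$. Hence $\mathbb P(x\in Z)\le(2/\sqrt k)^t$.

So $\mathbb E|Z|$ is at most (6), and some choice of labels gives a set no larger than this. $\square$

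### 4.4 The Lower Bound

A uniformly random subset of $\{1,\ldots,N\}$ of size at most $d$ contains any given index with probability at most $d/N$. It avoids the last $t+1$ indices with probability $m/D$. Hence

$$m\ge D\Big(1-\frac{(t+1)d}{N}\Big). \tag{8}$$

**Proof of Theorem 3.1:** For large $N$, take

$$k=\lceil4\sqrt N\rceil,\qquad t=\lceil4N/\log_2N\rceil,\qquad n=N-t-1 .$$

Then $(2/\sqrt k)^t\le N^{-t/4}\le2^{-N}$. By Lemma 4.3, we may use $K=(2m)^k+1$ in Lemma 4.2.

Since $m\le(n+1)^d\le N^d$ and $d=o(\log N)$, we have $\log_2K=O(d\sqrt N\log N)=o(N)$. Also $n-d=N(1-o(1))$, and (8) gives $m\ge D(1-o(1))$. Thus (5) yields

$$C_d[N,1]\ge ND\,(1-o(1)).$$

Together with (4) and (2), this proves the theorem. $\square$

## 5 The Capacity of Neurons of Higher Degree

The proof of Theorem 3.1 is complete. We now show that replacing Lemma 4.3 also gives an elementary proof of the following extension, due to Anthony [2, Equation (3)].

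**Theorem 5.1** *If $1\le d=o(N)$, then $C_d[N,1]=ND\,(1+o(1))$. In particular, (3) holds for all $d=o(\sqrt N)$.*

In other words, each weight carries about $N$ bits at every sublinear degree. The extra ingredient is the minimum size of a linear dependency, which is also used in the deletion argument of [2].

**Proof:** Theorem 3.1 covers $d\le\sqrt{\log_2N}$. By passing to subsequences, we may therefore assume $d\to\infty$. Take $t=\lceil N/(2^d-2)\rceil$ and $n=N-t-1$, and write $\phi_e(x)=(x^I)_{|I|\le e}$ for $x\in H^n$.

We first claim that a nontrivial relation $\sum_xa(x)\phi_e(x)=0$ involves at least $2^{e+1}$ points. Indeed, the relation says that the polynomial representing $a$ has no monomial of degree at most $e$. The function $a(x)x_1\cdots x_n$ therefore has degree at most $n-e-1$, and Proposition 1(a) proves the claim.

Fix a basis, with polynomials $L_i$ and random labels $c_i=(c_{i1},\ldots,c_{it})$ as before. Let $Z$ be the storable set defined by the vector equations

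$$y_j\,\phi_{d-1}(x)=\sum_{i=1}^mc_{ij}\,L_i(x)\,\phi_{d-1}(b_i),\qquad j=1,\ldots,t. \tag{9}$$

They have degree at most $d$ in $(x,y)$ and are satisfied by each pair $(b_i,c_i)$. So $Z$ contains the basis.

Now fix $x$ outside the basis. Applying the claim to (7) shows that at least $2^{d+1}-1$ of the $L_i(x)$ are nonzero. Select $2^d-1$ of these indices. By the claim with $e=d-1$, the corresponding vectors $L_i(x)\phi_{d-1}(b_i)$ are linearly independent.

Fix $j$ and condition on the signs $c_{ij}$ at the other indices. For each of the two values of $y_j$, at most one choice of the selected signs solves the $j$-th equation in (9). That equation is thus solvable with probability at most $2^{-(2^d-2)}$. Independence over $j$ gives

$$\mathbb P(x\in Z)\le2^{-(2^d-2)t}\le2^{-N}.$$

Hence $\mathbb E|Z|\le m+1$, and Lemma 4.2 applies with $K=m+1$.

Finally, $\log_2K\le1+d\log_2(3N/d)=o(N)$ and $n-d=N(1-o(1))$. Moreover,

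$$\frac{(t+1)d}{N}\le\frac{d}{2^d-2}+\frac{2d}{N}\longrightarrow0 .$$

Inequalities (5) and (8) give $C_d[N,1]\ge ND(1-o(1))$, and (4) and (2) finish the proof. $\square$

## 6 Conclusion

The leading term of the capacity of a polynomial threshold neuron follows from one count: there are many bases, and interpolation places each of them in a small set that a neuron can store. The argument treats the linear and polynomial cases alike. For fixed $d$ its relative error is $O(1/\log N)$, the same order as in [5, 20]. It does not recover the sharper error terms of [2, 11, 19], or the results of [2] for degrees proportional to $N$.
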